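# ON CLOSED SETS IN $\mathbb R^n$ WITH THE LINEAR GLOBALIZATION PROPERTY WHICH DO NOT LIE ON CONVEX SURFACES

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification*: 52A01, 52A30, 26B25.

*Key words and phrases*: globalization property, subgradients, positive bases, unions of convex sets.

Let $A$ be a subset of the Euclidean space $\mathbb R^n$ and let $f$ be a real valued function on $A$. We call $f$ *locally convex* if near each point of $A$ it is a supremum of affine functions. An affine function $\ell$ is a *subgradient* of $f$ at $x$ if $\ell(x)=f(x)$ and $\ell\le f$ on $A$. It is a *local subgradient* if the inequality is required only near $x$.

Following Rolewicz [6], [7], we say that $A$ has the *linear globalization property* if every locally convex function on $A$ with local subgradients at all points has subgradients at all points. Requiring this only of functions with an affine minorant, we get the *bounded* linear globalization property. Requiring it only of Lipschitz functions, we get the *Lipschitz* linear globalization property.

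We write conv, aff and ri for the convex hull, the affine hull and the relative interior. Affine subspaces are called *flats*, and a convex set is *relatively open* if it is open in its affine hull. Put
$$I(A)=A\cap\operatorname{ri}\operatorname{conv}A .$$
If $I(A)=\emptyset$, we say that $A$ *lies on a convex surface*.

It is shown in [7] that a closed set with interior points has the linear globalization property only if it is convex. Away from convex surfaces, that paper finds two kinds of non-convex sets with the property: unions of independent subspaces and certain stars of segments. It leaves the description of all such sets open already in $\mathbb R^3$.

We determine, in every finite dimension, all closed sets with the linear globalization property which do not lie on a convex surface. No regularity of the set is assumed. The answer uses the following constructions.

A *positive basis* of a linear space $N$ is a finite system of vectors whose non-negative combinations fill $N$, and none of which is a non-negative combination of the others. Let $W$ be a flat. Let $e_0,\dots,e_k$ be unit vectors orthogonal to $W$, no two of them opposite, which form a positive basis of their span $N$. Put
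$$H_i=W+[0,\infty)e_i,\qquad H^-=W-[0,\infty)e_0,\qquad L=W+\mathbb Re_0 .$$
If $D$ is a convex open subset of $W+N$ which meets $W$, we call $X=D\cap(H_0\cup\dots\cup H_k)$ a *book*.

A *convex tree* is a set obtained from non-empty relatively open convex sets by finitely many of the following operations.

- *Joining.* From $M_1$ and $M_2$ we form $M_1\cup M_2$, provided that $M_1$ and $M_2$ meet the flat $\operatorname{aff}M_1\cap\operatorname{aff}M_2$ in the same non-empty convex open subset of this flat.
- *Branching.* From $M'$ and a book $X$ as above we form $(M'\setminus D)\cup X$, provided that
$$\operatorname{aff}M'\cap(W+N)=L,\qquad D\cap L\text{ is an open subset of }M',\qquad M'\cap H^-\subset D. \tag{1}$$

Thus branching cuts a flat end off $M'$ and replaces it by $k$ pages going into new dimensions.

Finally, $A_1\cup A_2$ is a *free union* if $\operatorname{aff}A_1\cap\operatorname{aff}A_2$ is a single point, which belongs to both sets. By $c(A)$ we denote $\dim\operatorname{aff}A$ minus the largest dimension of a convex subset of $A$.

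**THEOREM 1.** *Let $A\subset\mathbb R^n$ be a closed set with $I(A)\ne\emptyset$. The following conditions are equivalent:*

(i) *$A$ has the linear globalization property;*

(ii) *$A$ has the bounded linear globalization property;*

(iii) *$A$ is obtained by free unions from the closures of finitely many convex trees.*

*Such a set is the union of at most $2c(A)+1$ convex sets. If $I(A)$ is dense in $A$, the conditions are also equivalent to the Lipschitz linear globalization property, and to $A$ being the closure of one convex tree.*

**EXAMPLE 2.** Start with an open interval and branch a free end $c$ times, each time with $k=2$. The result is a trivalent tree with $2c+1$ edges spanning $\mathbb R^{c+1}$. The closures of its products with cubes show that the bound in Theorem 1 is attained for every $c$ and every positive dimension of the pieces.

For $c(A)=0$ we recover Corollary 6 of [7] in finite dimensions. The passage from local to global convexity has also been examined on particular classes of sets. Yan [9] treats convex sets with a thin subset removed. Kristensen [4] shows that it fails on the graph of the determinant. Botero, Burgos Gil and Sombra [1, Example 4.3] note that it can fail on a balanced polyhedral space.

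Joining is a convex counterpart of the linear joins in the classification of small algebraic sets by Eisenbud, Green, Hulek and Popescu [3]. The use of hyperplane sections and of condition (T4) below also has a parallel there. Branching depends on positivity and has no counterpart in that classification.

We first show that $I(A)$ is a polyhedron, and then that it is a convex tree. The rest of $A$ is treated last.

A *test function* on $M\subset\mathbb R^n$ is a function which near each point of $M$ agrees with a finite convex function on $\mathbb R^n$. We consider Jensen's inequality
$$f(x)\le\sum\lambda_if(y_i)\quad\text{for all convex combinations }x=\sum\lambda_iy_i\text{ with }x,y_i\in M. \tag{2}$$
If (2) holds and $I(M)\neq\emptyset$, then the convex envelope $\hat f$ is a finite convex extension of $f$ to $\operatorname{conv}M$ (see [9, Theorem 3.1]). Hence $f$ has a subgradient at each point of $I(M)$. We call $M$ a *Jensen set* if it is locally compact and closed in $\operatorname{conv}M$, and all test functions on $M$ satisfy (2).

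**LEMMA 3.** *Let $M$ be locally compact and closed in $\operatorname{conv}M$. The following are equivalent:*

(a) *$M$ is a Jensen set;*

(b) *(2) holds for all Lipschitz test functions which are bounded below;*

(c) *for each finite $S\subset M$, no affine function has a strict local maximum on $M\cap\operatorname{conv}S$ at a point outside $S$.*

**Proof.** Clearly (a) implies (b). Suppose that (c) fails for a function $h$ at a point $x$, with $h(x)=0$, and put $\Delta=\operatorname{conv}S$. Take a closed ball $B$ centred at $x$ and missing $S$, such that $M\cap B$ is compact and $h<0$ on $M\cap\Delta\cap\partial B$. For small $\delta>0$ and large $K$, the function $g=K\operatorname{dist}(\cdot,\Delta)-\delta$ exceeds $h$ on $M\cap\partial B$. Put $f=\max(g,h)$ on $M\cap B$ and $f=g$ elsewhere. Then $f(x)=0$ and $f=-\delta$ on $S$, so (b) fails.

Suppose that a test function $f$ violates (2). Minimizing the right side over the weights, we may assume that $S=\{y_i\}$ is affinely independent, and then that $f=0$ on $S$. For small $\varepsilon>0$, the function $f+\varepsilon|\cdot|^2$ attains its maximum over the compact set $M\cap\operatorname{conv}S$ at a point $z\notin S$. Near $z$ it dominates a function $h+\varepsilon|\cdot-z|^2$ with $h$ affine, with equality at $z$. So $h$ has a strict local maximum at $z$, and (c) fails. ■

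By (b), a closed set with any of the three globalization properties is a Jensen set. By (c), the intersection of a Jensen set with a closed or relatively open convex set is a Jensen set. So is every closed and open subset of a Jensen set.

**LEMMA 4.** *Let $M$ be a Jensen set.*

(a) *If $S\subset M$ is finite and $M$ meets $\operatorname{ri}\operatorname{conv}S$, then $M\cap\operatorname{conv}S$ is connected.*

(b) (compare [7, Corollary 6]) *If $C\subset M$ is convex, then so is $M\cap\operatorname{aff}C$.*

**Proof.** (a) Let $x\in M\cap\operatorname{ri}\operatorname{conv}S$. If $M\cap\operatorname{conv}S$ is disconnected, it carries a locally constant function with range $\{0,-1\}$ which vanishes at $x$. A subgradient at $x$ is non-positive on $S$ and zero at $x$. So it vanishes on $\operatorname{conv}S$, which is impossible.

(b) Work in $\operatorname{aff}C$. By (a), the segment from an interior point $a$ of $M$ to any $b\in M$ lies in $M$. Varying $a$, we see that $[a,b)$ consists of interior points. Hence $[a',b']\subset M$ for $a'\in[a,b)$ and $b'\in M$. Now let $a'\to b$. ■

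We call $M$ *balanced* if every affine function with a local maximum on $M$ at a point $x$ is constant on $M$ near $x$. Equivalently, each $x\in M$ lies in $\operatorname{ri}\operatorname{conv}(M\cap B)$ for all small balls $B$ centred at $x$. On a connected balanced set $M$, an affine function attaining its maximum is constant. Hence $I(M)=M$ and $\operatorname{conv}M$ is relatively open. A *core* is a non-empty connected balanced Jensen set.

**PROPOSITION 5.** *If $A$ is a closed Jensen set and $I(A)\neq\emptyset$, then $I(A)$ is a core.*

**Proof.** We may assume that $\operatorname{aff}A=\mathbb R^n$. We already know that $I(A)$ is a Jensen set.

Let $x\in I(A)$. Suppose that $h$ is affine, $h(x)=0$, and $h\le0$ on $A\cap B$, where $B$ is the closed ball of radius $r$ about $x$. Define test functions on $A$ by
$$f_j(y)=\begin{cases}\max(jh(y),\,|y-x|-r/2)&\text{if }y\in B,\\ |y-x|-r/2&\text{otherwise.}\end{cases}$$
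Their subgradients at $x$ vanish at $x$ and are at most $|y-x|$ on $A$. Since $x$ is interior to $\operatorname{conv}A$, their slopes are bounded by a constant $K$ independent of $j$. So for $y\in A$ close enough to $x$ we have $f_j(y)\ge-K|y-x|>|y-x|-r/2$. This gives $jh(y)\ge-K|y-x|$ for all $j$, whence $h(y)=0$. Thus $I(A)$ is balanced.

Suppose that a closed and open subset $U$ of $I(A)$ contains $x$ but not $x'\in I(A)$. Choose a finite $S\subset A$ whose convex hull $\Delta$ has $x$ and $x'$ in its interior. Choose a finite convex function $g$ which is negative exactly on $\operatorname{int}\Delta$. Put $f=\max(g,-\varepsilon)$ on $U$ and $f=g$ on $A\setminus U$. This is a test function. Write $x=\lambda x'+(1-\lambda)y$ with $0<\lambda<1$ and $y\in\Delta$. Then (2) gives $-\varepsilon\le\lambda g(x')$, which is false for small $\varepsilon>0$. ■

**PROPOSITION 6.** *Near each of its points $x$, a core $M$ coincides with a cone with vertex $x$.*

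**Proof.** For $y\in M$, let $L_y$ be the common value of $\operatorname{aff}(M\cap B)$ for all small balls $B$ about $y$. We first show that $M\cap L_y$ is star-shaped about $y$.

Let $y'\in M\cap L_y$. Choose a finite $S\subset M$ within distance $\varepsilon$ of $y$ whose convex hull is a neighbourhood of $y$ in $L_y$. By Lemma 4, $M\cap\operatorname{conv}(S\cup\{y'\})$ is connected. It contains $y$ and $y'$ and lies within $\varepsilon$ of $[y,y']$. Letting $\varepsilon\to0$, we get $[y,y']\subset M$.

Assume that $x=0$. Take an open ball $B$ about $0$ such that $M\cap B$ lies in $L_0$ and is closed in $B$. It suffices to prove that the set
$$Z=\{y\in M\cap B:\ y\ne0,\ \tau y\notin M\text{ for all }\tau>1\}$$
is empty. If it is not, choose $y\in Z$ with $\dim L_y$ minimal. Note that $0\in L_y\subset L_0$.

For $y'\in M$ close to $y$, the half-line from $0$ through $y'$ leaves $M$ at a point $y''\in Z$ close to $y$. Then $L_{y''}\subset L_y$, and minimality gives equality. So $M\cap L_y$ is star-shaped about both $0$ and $y''$. The points about which a set is star-shaped form a convex set, so $y'$ is one of them. Thus $M$ is convex near $y$. Being balanced, it coincides with $L_y$ near $y$. This contradicts $y\in Z$. ■

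A set in which every point has a neighbourhood that is a cone over a compact base is a locally finite union of simplices [8, Chapter 2]. This applies to every core $M$.

We call the maximal convex subsets of $M$ its *blocks*. By Lemma 4, each block $C$ equals $M\cap\operatorname{aff}C$. A block meeting a small open ball has a relatively open part in one of the finitely many simplices $\sigma$ meeting that ball, and so equals $M\cap\operatorname{aff}\sigma$. Hence the blocks form a locally finite family of locally polyhedral convex sets. The same argument shows that a core which is a union of $m$ convex sets has at most $m$ blocks.

If $D$ is open and convex, the components of $M\cap D$ are cores, and their blocks are the non-empty sets $C\cap D$. The local cone of $M$ at a point $v$ is also a core, since the conditions involved are invariant under dilation. Its blocks are the local cones of the blocks containing $v$.

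Part (b) of the next proposition is a necessary condition resembling the sufficient condition (16) of [7]. Its proof adapts the truncation used in Proposition 5 of that paper.

**PROPOSITION 7.** *Let $M$ be a core.*

(a) *Every locally affine function on $M$ is the restriction of an affine function.*

(b) *If $h$ is affine and $U$ is a component of $M\cap\{h>0\}$, then there is an affine $\ell$ with $\ell=h$ on $U$ and $\ell\le0$ on $M\setminus U$.*

**Proof.** (a) If $u$ is locally affine, subgradients of $u$ and $-u$ at one point give affine functions with $\ell\le u\le\ell'$. The function $\ell-\ell'$ attains the maximum $0$ on $M$, so it vanishes there.

(b) Put $f=h$ on $U$ and $f=0$ elsewhere. This is the limit of the test functions $\max(f-\varepsilon,0)$, so it satisfies (2). Let $\ell$ be its subgradient at a point of $U$. Then $\ell-h$ attains the maximum $0$ on the connected balanced set $U$, so it vanishes on $U$. ■

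We next describe how the blocks fit together. Consider a finite family $\mathcal C$ of non-empty locally polyhedral convex sets, none contained in another. Assume that they are closed subsets of a relatively open convex set $\Omega$ and that their union $M$ is connected.

A *facet* of $C\in\mathcal C$ is a non-empty face of dimension $\dim C-1$. Every point of $C\setminus\operatorname{ri}C$ lies on a facet. The *pages* of a facet $P$ are the members of $\mathcal C$ having $P$ as a facet. We shall often use the following fact:
$$\text{a relatively open convex subset of }C\text{ which meets a facet of }C\text{ lies in that facet.} \tag{3}$$

We call $\mathcal C$ *regular* if it satisfies four conditions.

(T1) Every non-empty intersection of two distinct members is relatively open.

(T2) There is a tree with vertex set $\mathcal C$ in which, for each $y\in M$, the family $\mathcal C(y)$ of members containing $y$ is connected.

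(T3) At each facet, the inner unit normals of the pages form a positive basis of their span, and no two of them are opposite.

(T4) A function on $M$ is affine if it is affine on each member and on the union of the pages of each facet.

A tree as in (T2) is known in the theory of chordal graphs as a junction tree. The *label* of its edge $CC'$ is $C\cap C'$. Deleting an edge divides $\mathcal C$ into two families whose unions meet exactly in the label. In particular, labels are non-empty.

**PROPOSITION 8.** *If a core $M$ has finitely many blocks, then they form a regular family.*

**Proof.** We assume that $\operatorname{aff}M=\mathbb R^n$, put $\Omega=\operatorname{conv}M$, and use induction on $n$. The case $n=0$ is trivial. Opposite normals cannot occur in (T3), because distinct blocks have distinct affine hulls.

*Step 1: condition (T1) for cones.* Let $M$ be a cone with vertex $0$. Then $\Omega=\mathbb R^n$ and the blocks are polyhedral cones. For linear $h$, the components of $M\cap\{h=1\}$ are cores of smaller dimension. Their blocks are the non-empty slices of the blocks of $M$.

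Let $R=C\cap C'$, where $C\ne C'$ are blocks. By (T1) for the slices, every non-zero point of $R$ lies in $\operatorname{ri}R$. So $R$ is a subspace or a half-line, and we must exclude $R=[0,\infty)r$.

In that case $-r\notin M$, since otherwise $-r$ would belong to both $C$ and $C'$. Hence any two blocks containing $r$ meet exactly in $R$. Condition (T2) for the slices now gives the following.

($*$) If $h$ is linear and $h(r)>0$, then no path in $(M\setminus R)\cap\{h>0\}$ joins $C$ to $C'$.

Subdivide $M$ into a simplicial fan in which each block is a union of cones. Choose a generator on each one-dimensional cone, with $r$ among them. Take generators $q\in C$ and $q'\in C'$ different from $r$. Since $q'\notin\operatorname{span}C$, the vectors $r,q,q'$ are linearly independent. Choose a linear $h_0$ which is positive at $q$ and $q'$, and which vanishes at $r$ but at no other generator.

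Consider the graph of the generators at which $h_0>0$, two being adjacent if they lie in one cone of the fan. Perturb $h_0$ so that it is positive at $r$. Then ($*$) shows that $q$ and $q'$ lie in different components of this graph.

Now perturb $h_0$ instead to a linear $h$ with $h(r)<0$. The graph is unchanged, so $q$ and $q'$ lie in different components $U$ and $U'$ of $M\cap\{h>0\}$. Take $\ell$ from Proposition 7(b) for $U$. It agrees with $h$ on $C\cap\{h>0\}$, hence on $C$. So $\ell$ is linear and $\ell(r)<0$.

Let $\gamma\le0$ be the maximum of $\ell/h$ over the generators in $U'$. A generator $w$ of a cone of the fan meeting $U'$ either lies in $U'$, or satisfies $h(w)<0$ and $\ell(w)\le0$. In both cases $\ell(w)\le\gamma h(w)$. So $\ell-\gamma h$ attains the maximum $0$ on $U'$. It therefore vanishes on $U'$, and hence on $C'$. This gives $\ell(r)=\gamma h(r)\ge0$, a contradiction.

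*Step 2: the other conditions for cones.* Since $M$ is balanced, each point of a facet $P$ of $C$ lies in another block. So some block $C'\neq C$ contains a relatively open part of $P$, and hence all of $P$. By (3), $P=C\cap C'$. Thus facets are subspaces, and each block is a subspace or half of a subspace.

The blocks which are half-lines are the pages of $\{0\}$, and they meet other blocks only at $0$. Divide the remaining blocks into classes by the equivalence relation generated by $C\cap C'\ne\{0\}$. Let $G$ be the union of one class. Let $h$ be a linear function which does not vanish identically on any non-zero block, facet or intersection of two blocks. Then $G\cap\{h>0\}$ is a component of $M\cap\{h>0\}$ and meets every block of the class. The same holds for $-h$.

Proposition 7(b) gives functions $\ell$ and $\ell'$ which equal $h$ and $-h$ on $G$ and are non-positive on $M\setminus G$. Their sum attains its maximum at $0$, so $\ell=0$ on $M\setminus G$. Since the admissible $h$ are dense, $\operatorname{span}G$ meets $\operatorname{span}(M\setminus G)$ only at $0$. Consequently $\mathbb R^n$ is the direct sum of the spaces $\operatorname{span}G$ and the span of the half-lines.

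As $\operatorname{conv}M=\mathbb R^n$, the half-lines positively span the last summand. For each half-line, Proposition 7(b) gives a linear function positive on its direction and non-positive on the others. This proves (T3) at the facet $\{0\}$. The other facets $P$ and their pages correspond to those of the cores $G\cap\{h=1\}$. Up to positive factors, their normals correspond under the isomorphism $\ker h/(P\cap\ker h)\to\mathbb R^n/P$. So (T3) follows from the induction hypothesis.

A tree satisfying (T2) for $G\cap\{h=1\}$ satisfies it for $G$, since every non-zero intersection of two blocks is spanned by its slice. Connecting these trees and the half-lines into one tree in any way, we get (T2).

Finally, let $u$ be as in (T4), with $u(0)=0$. It is affine on each $G\cap\{h=1\}$, hence linear on each $G$. It is also linear on the union of the half-lines. By the direct sum decomposition, it is linear on $M$.

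*Step 3: general cores.* Conditions (T1) and (T3) follow from the same conditions for the local cones. So does (T4), by Proposition 7(a). It remains to prove (T2).

Choose a strictly convex function $g\ge|\cdot|^2$ on $\Omega$ which tends to infinity at $\partial\Omega$. On each non-empty intersection of one or more blocks, $g$ has a unique minimum point. After adding a generic linear form to $g$, we may assume that distinct minimum points give distinct values. Indeed, each minimum value is a $C^1$ function of the added form, with the minimum point as its gradient. So two such values with different minimum points agree only on a hypersurface.

List these points as $v_1,\dots,v_m$ in order of increasing $g$. For each $y\in M$ there is an $i$ with $g(v_i)\le g(y)$ and $\mathcal C(y)\subset\mathcal C(v_i)$. A block through $v_i$ contains a point $y\in M$ exactly when its local cone at $v_i$ does. So Step 2 gives a tree $\mathcal T_i$ on $\mathcal C(v_i)$ in which all the sets $\mathcal C(y)\cap\mathcal C(v_i)$ are connected or empty.

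Starting from the graph with no edges, we construct forests $\mathcal F_j$ on $\mathcal C$ with two properties:

- every edge joins two members of some $\mathcal C(v_i)$ with $i\le j$;
- all the sets $\mathcal C(y)\cap\mathcal C(v_i)$ with $y\in M$ and $i\le j$ are connected or empty.

Given $\mathcal F_j$, put $v=v_{j+1}$ and $D=\{g<g(v)\}$. We claim that a path in $\mathcal F_j$ between $C,C'\in\mathcal C(v)$ stays in $\mathcal C(v)$.

Otherwise some edge of the path has a label $P$ not containing $v$. Since $P=M\cap\operatorname{aff}P$, there is an affine $h$ which vanishes on $P$ and has $h(v)=1$. Consider the tree of $\mathcal F_j$ containing the path. By the two properties, the traces on $D$ of its blocks make up a component $U$ of $M\cap D$, and $P$ separates $C$ from $C'$ in $U$. Proposition 7(b), applied to the core $U$, gives an affine function equal to $h$ on $C\cap D\cap\{h>0\}$ and non-positive on $C'\cap D\cap\{h>0\}$. Both sets have $v$ as a limit point. This contradiction proves the claim.

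Delete from $\mathcal F_j$ all edges within $\mathcal C(v)$. By the claim, each remaining component contains at most one member of $\mathcal C(v)$. So inserting $\mathcal T_{j+1}$ gives a forest $\mathcal F_{j+1}$. A deleted edge within $\mathcal C(y)\cap\mathcal C(v_i)$ is replaced by a path of $\mathcal T_{j+1}$ within the same set. Hence both properties persist. As $M$ is connected, $\mathcal F_m$ is a tree, and it satisfies (T2). ■

**PROPOSITION 9.** *The union $M$ of a regular family is a convex tree.*

**Proof.** We use induction on the number of members. If there is one member, it has no facets by (T3), so it is relatively open.

Suppose that there are several, and fix a tree as in (T2). A label $P$ is relatively open and is closed in $\Omega$, so $P=\Omega\cap\operatorname{aff}P$. By (3), every facet is the label of the first edge on the path between two of its pages. Call a facet *clean* if every member meeting it is one of its pages.

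*Case 1: some label is not a clean facet.* Choose such a label $P$ of least dimension. No label $P'$ is properly contained in $P$. Indeed, the ends of an edge labelled $P$ would have dimension at least $\dim P'+2$, so $P'$ would not be a clean facet.

There is a member $C$ which meets $P$ and is not a page of $P$. Delete all edges labelled $P$. Let $\mathcal C_1$ be the component containing $C$, and let $\mathcal C_2$ consist of all other members. Their unions $M_1$ and $M_2$ are connected, and $M_1\cap M_2=P$.

The family $\mathcal C_1$ contains no page of $P$. For the last edge on a path from $C$ to such a page has a label meeting $P$; by (3) this label lies in $P$, and so equals $P$. The pages of any other facet $P'$ lie in one component, since otherwise $P'\subset P$. Thus the pages of each facet lie all in $\mathcal C_1$ or all in $\mathcal C_2$.

By (T4), affine functions on $M_1$ and $M_2$ which agree on $P$ combine to an affine function. Hence $\operatorname{aff}M_1\cap\operatorname{aff}M_2=\operatorname{aff}P$, and $M$ is obtained by joining $M_1$ and $M_2$.

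Both families are regular. For (T2), connect the components making up $\mathcal C_2$ by edges between members containing $P$. For (T4), extend a function from one of the two sets to the other by any affine function agreeing with it on $P$. The induction hypothesis now applies.

*Case 2: all labels are clean facets.* By (3), distinct facets are disjoint. By (T2), two members meet only in a common facet, and the incidence graph of members and facets is a tree.

Let $C$ be a page of a facet $P'$, and let $Y$ be the union of all pages of $P'$. Let $B$ be the union of the members lying in the same branch at $P'$ as $C$. If an affine function vanishing on $C$ is replaced by zero on $B$, it remains affine on $M$ by (T4). Therefore
$$\operatorname{aff}B\cap\operatorname{aff}Y=\operatorname{aff}C. \tag{4}$$

The second vertex of a longest path in the incidence tree is a facet $P$ whose pages $C_0,\dots,C_k$ can be numbered so that $C_1,\dots,C_k$ have no other facet. Let $W=\operatorname{aff}P$, let $e_i$ be the inner normals, and use the notation introduced for books. For $i\ge1$ the set $C_i$ is open and closed in $\Omega\cap H_i$, so $C_i=\Omega\cap H_i$.

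We have $M\cap L=C_0$. To see this, let $y\in M\setminus C_0$. Follow the path from $C_0$ to the nearest member containing $y$, and let $C$ and $P'$ be the two vertices preceding that member. Then $y\notin P'$, so $y\notin\operatorname{aff}C$ by (T3). By (4), $y\notin L$.

Replace $C_0,\dots,C_k$ by the single set $C^*=C_0\cup(\Omega\cap H^-)$. It is convex because $\Omega\cap W=P$. Its facets are those of $C_0$ other than $P$, and it meets the remaining members exactly as $C_0$ does. So the new family satisfies (T1)–(T3). It satisfies (T4) because an affine function on $C^*$ can be continued affinely to $C_1,\dots,C_k$. By induction, its union $M'$ is a convex tree.

Let $D$ be the convex hull of $\operatorname{ri}C^*\cup C_1\cup\dots\cup C_k$. This union is connected and balanced, so $D$ is open in $W+N$. We have $D\cap H_i=C_i$ for $i\ge1$. Since $e_0$ is not a non-negative combination of the other normals, $\operatorname{conv}(C_1\cup\dots\cup C_k)\cap L\subset\Omega\cap H^-$. Hence $D\cap L=\operatorname{ri}C^*$. Together with (4) this gives (1), so $M$ is a branching of $M'$. ■

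**PROPOSITION 10.** *Every convex tree $M$ is a core and has at most $2c(M)+1$ blocks.*

**Proof.** This is clear for relatively open convex sets. We check that both operations preserve it.

*Joining.* Put $P=M_1\cap M_2$. It is open and closed in $\operatorname{aff}P\cap\operatorname{conv}M_i$, so it equals this set. Let $x=\lambda y_1+(1-\lambda)y_2$, where $y_i\in\operatorname{conv}M_i$ and $0\le\lambda<1$. If $x\in\operatorname{aff}M_1$, then $y_2\in\operatorname{aff}P$, so $y_2\in P\subset M_1$. The same holds with the indices exchanged. It follows that $M$ is closed in its convex hull, and that (2) can be obtained by applying it first on one of the two sets and then on the other. Clearly $M$ is connected and balanced.

Assume that $M_1$ contains a convex set of the largest dimension occurring in $M$. If $P$ is a block of $M_2$, it need not be counted, and $c(M)\ge c(M_1)+c(M_2)$. Otherwise $c(M)\ge c(M_1)+c(M_2)+1$. The bound follows in both cases.

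*Branching.* Put $X_i=D\cap H_i$ and $Q=(D\cap H^-)\setminus W$. Then $M=(M'\setminus Q)\cup X_1\cup\dots\cup X_k$. Near each of its points, $M$ agrees with $M'$ or with $X$, so it is balanced. It is connected because the boundary of $Q$ in $M'$ is the convex set $D\cap W$.

Suppose that $x=\sum\lambda_iy_i$ is a convex combination with $y_i\in H_i$ and $x\in H_j$. Let $te_j$ and $t_ie_i$ be the components of $x$ and $y_i$ normal to $W$. Since $e_j$ is not a non-negative combination of the other vectors, $t\le\lambda_jt_j$. Separating a suitable part of the weight of $y_j$, we get
$$x=\theta y_j+(1-\theta)p,\qquad 0\le\theta\le\lambda_j,\quad p\in W, \tag{5}$$
where $p$ is the barycentre of the remaining weights. (If $\theta=1$, the second term is absent.)

Test functions on the book $X$ satisfy (2). At a point of $W$ this holds because $X$ is star-shaped about that point, so that a local subgradient is global. At other points it follows from (5) and convexity on each $X_i$. The convex envelope is locally Lipschitz on the relatively open set $\operatorname{conv}X$. Hence a test function on $X$ agrees, near any given compact subset of $X$, with a finite convex function on $\mathbb R^n$.

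By (1), the set $D\cap H^-$ is open and closed in $H^-\cap\operatorname{conv}M'$, so the two sets are equal. Let $x$ be a convex combination of a finite set $S\subset M$. Group it as $x=\sum_{i=0}^k\lambda_iy_i$, where $y_0\in\operatorname{conv}(M'\setminus Q)$ and $y_i\in X_i$ for $i\ge1$. Groups of weight zero are ignored. We consider two cases.

(A) Let $x\in\operatorname{aff}M'$. Then the barycentre of $y_1,\dots,y_k$ lies in $L$, hence in $D\cap H^-\subset M'$. So $x\in\operatorname{conv}M'$.

(B) Let $x\in H_j\setminus W$ with $j\ge1$. Then $y_0\in L$. Either $y_0\in D\cap H^-$, or $y_0\in H_0$. In the latter case (5) holds, and $p\in D\cap W$ by (A). Either way $x\in X_j$.

These two cases show that $M$ is closed in its convex hull.

Now let $f$ be a test function on $M$, let $x\in M$, and put $\Delta=\operatorname{conv}S$. Choose a finite convex function $F$ which agrees with $f$ on $X$ near the compact set $\Delta\cap(X_1\cup\dots\cup X_k)$. Put $f'=F$ on $Q$ and $f'=f$ on $M'\setminus Q$. Then $f'$ is a test function on the Jensen set $M'\cap\Delta$. In case (A), and in case (B) with $y_0\in H^-$, inequality (2) for $f$ follows from (2) for $f'$ and the convexity of $F$. In the remaining case it follows from (5) and case (A) for $p$.

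Finally, branching adds $k$ blocks and increases $c$ by $\dim N-1$. A positive basis of $N$ has at most $2\dim N$ elements, with equality only if it consists of pairs of opposite directions [2]. Hence $k\le2(\dim N-1)$. ■

We can now state a structure theorem which applies to sets on convex surfaces as well.

**THEOREM 11.** *The cores are exactly the convex trees. If a closed set $A\subset\mathbb R^n$ has one of the three linear globalization properties and $F$ is a face of $\operatorname{conv}A$, possibly the whole of it, then $A\cap\operatorname{ri}F$ is empty or a convex tree.*

**Proof.** A core $M$ is path connected. So any finitely many of its blocks meet a single component of $M\cap D$, for a suitable open convex $D$ with $M\cap\overline D$ compact. This component is a core with finitely many blocks. By Propositions 8–10 it has at most $2n+1$ of them. Thus $M$ has finitely many blocks, and the same propositions give the first assertion.

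The closed Jensen set $A\cap\operatorname{aff}F$ has convex hull $F$ [5, Theorem 18.3]. So the second assertion follows from Proposition 5. ■

**PROPOSITION 12.** *The closure of a convex tree has the linear globalization property. A free union of two sets with this property also has it.*

**Proof.** Let $A=\overline M$, where $M$ is a convex tree, and put $\Omega=\operatorname{conv}M$. Let $f$ be locally convex on $A$, with local subgradients everywhere. For $y\in M$, a supremum of affine functions which is finite on $M$ near $y$ is finite near $y$ in $L_y$, since $M$ is balanced. Hence $f|_M$ is a test function. It therefore has a finite convex extension $\hat f$ to $\Omega$.

Fix $x\in A$ and a local subgradient $\ell$ at $x$. Let $R$ be a facet whose closure contains $x$. If there is no such facet, let $R$ be a block whose closure contains $x$. Put $E=\operatorname{aff}R$. For a small open ball $B$ about $x$, the set $R\cap B$ is open and closed in $\Omega\cap E\cap B$, so the two sets coincide.

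Let $y\in\Omega\cap E$. The function on $[x,y]$ which equals $f-\ell$ near $x$ and $\hat f-\ell$ on $(x,y]$ is convex. It has the local minimum $0$ at $x$. Thus $\ell\le\hat f$ on $\Omega\cap E$. By the Hahn–Banach theorem, $\ell|_E$ extends to an affine minorant $\ell'$ of $\hat f$ on $\Omega$. Every point of $A\setminus M$ is an endpoint of an open segment in $M$, and $f$ is convex on the closed segment. Hence $\ell'\le f$ on all of $A$, and $\ell'$ is a subgradient at $x$.

Now let $A_1\cup A_2$ be a free union with common point $p$, and let $x\in A_1$. Take a subgradient $\ell_1$ of $f|_{A_1}$ at $x$ and a subgradient $\ell_2$ of $f|_{A_2}$ at $p$. The functions $\ell_1$ on $A_1$ and $\ell_2-f(p)+\ell_1(p)$ on $A_2$ combine to a subgradient of $f$ at $x$. ■

It remains to describe $A\setminus\overline{I(A)}$. In the next three statements, $A$ is a closed set with the bounded linear globalization property, $\operatorname{aff}A=\mathbb R^n$, and $M=I(A)\ne\emptyset$. Put $\Omega=\operatorname{int}\operatorname{conv}A$ and $E=\operatorname{aff}M$. We assume that $0\in E$ and denote by $\pi$ the quotient map onto $\mathbb R^n/E$.

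A non-empty finite set $Y\subset A$ is a *circuit* if the linear relations $\sum_{y\in Y}c_y\pi y=0$ are exactly the multiples of one relation with all $c_y>0$. Its *centre* is $p=\sum c_yy/\sum c_y$. This is the only point of $E\cap\operatorname{conv}Y$. A circuit is *proper* if it has more than one point; it is then disjoint from $E$.

**LEMMA 13.** *The centre of every circuit $Y$ lies in $\overline M$, and $A\cap\operatorname{conv}Y$ is connected. In particular, $A\cap E=\overline M$.*

**Proof.** Choose a finite $S\subset M$ such that $\operatorname{aff}S=E$ and $M$ meets $\operatorname{ri}\operatorname{conv}S$. Then $M$ also meets the relative interior of $\Delta=\operatorname{conv}(S\cup Y)$. So $A\cap\Delta$ is connected by Lemma 4. Since $\Delta\setminus\operatorname{conv}Y\subset\Omega$, this set is the union of the non-empty closed sets $\overline M\cap\Delta$ and $A\cap\operatorname{conv}Y$. They must meet, and they can meet only at the centre. Lemma 4 now gives the connectedness of $A\cap\operatorname{conv}Y$. The last assertion is the case of one-point circuits. ■

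The next step uses more than Jensen's inequality.

**PROPOSITION 14.** *A convex subset of $A$ which is not contained in $E$ meets $E$ in at most one point.*

**Proof.** Suppose not. Then $A$ contains a triangle with base $[z-e,z+e]\subset E$ and third vertex $q\notin E$. By Lemma 13, after shortening the base we may assume that it lies in the closure of a block $C$ of $M$.

The function $\rho=\operatorname{dist}(\cdot,\partial\Omega)$ on $\overline\Omega$ is the restriction of a finite concave function on $\mathbb R^n$. It vanishes on $A\setminus E$, hence on the triangle. Fix $w\in C$. Then $\rho(w)>0$, so $w$ is not on the line of the base. Choose affine functions $s$ and $t$ with
$$s(z)=s(w)=s(q)=0,\quad s(z+e)=1,\qquad t|_E=0,\quad t(q)=1 .$$

For $\sigma\in\mathbb R$ and $r\ge0$ put
$$\Psi(\sigma,r)=\max\Big\{\sigma,\ \sup_{a>0}\,(-a\sigma-a^2-r/a)\Big\}.$$
This function is finite, convex and non-increasing in $r$. At every point its value is attained by one of the affine functions in its definition. Moreover,
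$$\Psi(\sigma,r)\ge-2r^{2/3},\qquad \lim_{r\to0+}\Psi(-\sqrt r,r)/r=-\infty. \tag{6}$$
The inequality is clear if $\sigma\ge0$ or $r=0$; otherwise take $a=r^{1/3}$. The limit follows from
$$a\sqrt r-a^2-r/a\le r/2-a^2/2-r/a\le(r-r^{2/3})/2 .$$

Define
$$f=\max\{\Psi(s,\rho),\ t-2\rho^{2/3}\}.$$
This function is convex and lower semicontinuous on $\overline\Omega$, so it is a supremum of affine functions. It has the affine minorant $s$. At a point of $A\cap E$, by (6), $f$ agrees with one of its minorants $s$ or $-as-a^2-\rho/a$. So it has a subgradient there. Near a point of $A\setminus E$, it agrees on $A$ with the finite convex function $\max\{\Psi(s,0),t\}$. So it has a local subgradient there.

By assumption, $f|_A$ has a subgradient $\ell$ at $(z+q)/2$. Near this point $f=t$ on the triangle. Hence $\ell=t$ on the plane of the triangle, and $\ell$ vanishes on the line of the base.

For small $\tau>0$ put $r=\tau\rho(w)$ and $y=z+\tau(w-z)-\sqrt r\,e$. Then $y\in\overline C$, $s(y)=-\sqrt r$, and $\rho(y)\ge r$ by concavity. Therefore
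$$\tau\ell(w)=\ell(y)\le f(y)\le\Psi(-\sqrt r,r).$$
As $\tau\to0$, this contradicts (6). ■

**PROPOSITION 15.** *The set $A$ is obtained from $\overline M$ by free unions with finitely many closed sets $A_p$. Each of them has the bounded linear globalization property and satisfies $I(A_p)\ne\emptyset$ and $\dim\operatorname{aff}A_p<n$.*

**Proof.** By Lemma 13, we may assume that $E\ne\mathbb R^n$.

We first show that a polytope $\Delta\subset\operatorname{conv}A$ contains only finitely many centres of proper circuits. Otherwise infinitely many of them lie in the relative interior of one face of $\Delta$. They then lie in $\operatorname{ri}F$ for one face $F$ of $\operatorname{conv}A$ [5, Theorem 18.2], and the corresponding circuits lie in $F$. By Lemma 13, each of these centres is a limit of points of $(A\cap\operatorname{ri}F)\setminus E$. By Theorem 11, $A\cap\operatorname{ri}F$ has finitely many blocks. So some block not contained in $E$ contains two centres, contrary to Proposition 14.

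Choose a finite $S\subset A\setminus E$ which $\pi$ maps bijectively onto the vertices of a polytope having $0$ in its interior. Triangulate the boundary of this polytope without new vertices. For each $y\in\mathbb R^n$ we can then write uniquely $-\pi y=\sum_{s\in S}\mu_s(y)\pi s$, with non-negative coefficients supported on one simplex. The map
$$b(y)=\frac{y+\sum\mu_s(y)s}{1+\sum\mu_s(y)}$$
is continuous and is the identity on $E$. For $y\in A\setminus E$, the set $Y_y=\{y\}\cup\{s:\mu_s(y)>0\}$ is a proper circuit with centre $b(y)$.

Let $Y$ be any proper circuit, with centre $p$. The map $b$ sends the connected set $A\cap\operatorname{conv}Y$ into the finite set of centres of proper circuits lying in $\operatorname{conv}(Y\cup S)$. So $b=p$ on $Y$.

For $p\in b(A\setminus E)$ put
$$B_p=\{y\in A\setminus E:b(y)=p\},\qquad A_p=B_p\cup\{p\},\qquad N_p=\operatorname{span}(B_p-p).$$
Every relation $\sum c_y\pi y=0$ between points of $A\setminus E$ is a linear combination of the relations of circuits. Indeed, adding large multiples of the relations of the circuits $Y_y$ makes it non-negative, and a non-negative relation is a sum of relations of circuits. Each proper circuit lies in one $B_p$ and has centre $p$. Hence every relation satisfies $\sum_{y\in B_p}c_y(y-p)=0$ for each $p$. This means that the sum of $E$ and all the spaces $N_p$ is direct.

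Consequently there are finitely many points $p$, the sets $A_p=A\cap(p+N_p)$ are closed, and they are attached to $\overline M$ by free unions. We have $p\in I(A_p)$, because each point of $B_p$ lies in a circuit with centre $p$. By Lemma 4(a), no point of $M$ is isolated in $A$. So $\dim E\ge1$ and $\dim N_p<n$.

Finally, there is an affine map which fixes $A_p$ and sends the rest of $A$ to $p$. Composing functions on $A_p$ with this map, we see that $A_p$ has the bounded linear globalization property. ■

**Proof of Theorem 1.** Clearly (i) implies (ii). Theorem 11, Proposition 15 and induction on $\dim\operatorname{aff}A$ show that (ii) implies (iii). By Proposition 12, (iii) implies (i).

For the closure of a convex tree, the bound on the number of convex sets is given by Proposition 10. If $A_1,A_2$ satisfy (iii) and neither is a point, their free union satisfies $c(A_1\cup A_2)\ge c(A_1)+c(A_2)+1$. So the bound is preserved.

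If $A$ has the Lipschitz linear globalization property, then $I(A)$ is a convex tree by Theorem 11. When $I(A)$ is dense, $A$ is its closure, and Proposition 12 gives (i). Conversely, (i) implies the Lipschitz property. ■

The density assumption in the last part of Theorem 1 cannot be omitted.

**EXAMPLE 16.** Let $A\subset\mathbb R^3$ be the union of the plane $\{x_3=0\}$ and the half-plane $\{x_2=0,\ x_3\ge0\}$. Then $I(A)$ is the open half-plane. By Proposition 14, $A$ does not have the bounded linear globalization property.

It does have the Lipschitz property. A subgradient on the half-plane extends to the plane by the Hahn–Banach theorem. A subgradient $\ell(x_1,x_2)$ on the plane extends as $\ell-Kx_3$, where $K$ is the Lipschitz constant.

We end with two special cases. The first gives the exact range of Proposition 12 of [7] in finite dimensions. Its condition is the one defining linearly joined sequences in [3].

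**COROLLARY 17.** *Let $A\subset\mathbb R^n$ be a non-empty closed union of linear subspaces. Each of the three linear globalization properties holds if and only if $A=X_1\cup\dots\cup X_m$, where the $X_j$ are subspaces and*
$$(X_1+\dots+X_{j-1})\cap X_j\subset X_1\cup\dots\cup X_{j-1},\qquad j=2,\dots,m .$$

**Proof.** Such a union is obtained by successive joinings, so it has all three properties.

Conversely, $I(A)=A$, so each property implies that $A$ is a convex tree. Its blocks are symmetric convex cones, hence subspaces, and have no facets. Number them so that each $X_j$ with $j\ge2$ is adjacent in the tree of (T2) to an earlier block. Delete that edge. By (T4), the spans of the two resulting families meet exactly in its label. This gives the stated inclusion. ■

**COROLLARY 18.** *Let $A\subset\mathbb R^n$ be a connected real analytic submanifold without boundary, closed in $\mathbb R^n$, with $I(A)\ne\emptyset$. If $A$ has one of the three linear globalization properties, then $A$ is a flat.*

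**Proof.** By Theorem 11, the open subset $I(A)$ of $A$ is a finite union of convex sets. One of them has the dimension of $A$. By analyticity, $A$ lies in the affine hull of that set, and it is open and closed there. ■

The graph of the determinant on $2\times2$ matrices has convex hull $\mathbb R^5$ and is not a flat. So it has none of the three properties, in agreement with the non-locality of polyconvexity proved in [4].

For closed sets lying on a convex surface, Theorem 11 describes the intersection with the relative interior of each face. This condition is not sufficient, as the two parallel lines of [7, Example 4] show. We do not determine here how different faces may approach one another, nor do we treat infinite dimensional spaces.
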